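# Optimal Multi-splitting Proximal Methods for Star and General Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** We determine the best possible linear rate for minimizing a sum of functions held by the workers of a network. Each function has its own curvature bounds, and only the sum of the lower bounds must be positive. For every undirected network, the smallest worst-case error after $k$ rounds lies between two constant multiples of $q_*^k$, where $q_*$ is characterized by a finite semidefinite program. A method with one proximal step per worker per round attains this rate. The lower bound covers all methods in the usual linear-span model, with unlimited local computation and message size. We obtain $q_*$ in closed form for stars, and from a scalar equation for trees, grids and hypercubes.

## I. Introduction

We study the problem $\min_x\sum_{i=1}^n f_i(x)$, where $f_i$ is known only to worker $i$. For workers joined through a central aggregator, Wei [16] analyzed a parallel proximal method related to Spingarn's [14] and proved convergence for every constant stepsize. If each $f_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient, [16, Theorem 3.7] gives a linear rate. After the stepsize is tuned, its factor for the distance to the solution is $(1+\frac1{4\kappa})^{-1/2}$, where $\kappa=L/\mu$. That paper names general networks as a further goal.

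Better factors are known. Peaceman–Rachford splitting attains $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ [5]. Its star version, FedSplit [9], has $\kappa=\max L_i/\min\mu_i$ when the workers have different constants. An accelerated gradient method at the aggregator attains $1-(\sum\mu_i/\sum L_i)^{1/2}$ [15]. For two functions, Briceño-Arias and Roldán [2] improve Peaceman–Rachford splitting by moving a quadratic term between them.

On a general graph, $O(\sqrt\kappa\min\{\Delta,\sqrt\chi\})$ rounds per digit suffice, where $\Delta$ is the diameter and $\chi$ is the condition number of a gossip matrix [12], [6]. The matching lower bounds in [12] either prescribe only the conditioning of the sum or choose a worst graph for the given $\chi$. They leave open the rate on a given network with given local constants.

We find that rate exactly (Theorem 3.6). Write it as $q_*=e^{-\gamma}$. On a tree, $\gamma$ solves

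$$\min_o\ \sum_{i=1}^n (L_i-\mu_i)\sinh^2\big(\gamma\, d(o,i)\big)=\sum_{i=1}^n\mu_i, \tag{1}$$

where $d$ is the distance in the tree and $o$ ranges over all its points, including those inside edges. On some trees this beats the bounds of [12], [6] by an unbounded factor. On a star it has two regimes, according to whether one width $L_i-\mu_i$ exceeds all the others combined. On the grid $\{1,\dots,p\}^N$ with common constants,

$$\left(\frac{\sinh p\gamma}{p\sinh\gamma}\right)^N=\frac{L+\mu}{L-\mu}. \tag{2}$$

Two special cases of our upper bound are known: the star with common constants [5], [9], and $n=2$, where $q_*^2$ is the factor of [2] for two sequential proximal steps. Our star method uses the quadratic shift of [2]. For two workers with common constants, the lower bound follows by splitting Nesterov's chain [8], as in [1].

Our approach treats an algorithm as a feedback loop, following [7], [13]. Nevanlinna–Pick interpolation was used in [17] to design gossip-based gradient methods, and the convexity of controller design under network delays is known from [10]. We use Sarason's interpolation theorem [11], and our passage from a dual solution to invariant subspaces follows an idea from constrained interpolation [3]. The main new step is to turn that dual solution into quadratic functions that are hard for every span method, including adaptive and time-varying ones.

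Section II presents the model and the algorithms. Section III contains the analysis.

## II. Algorithm

Each $f_i$ maps $\mathbb R^m$ to $\mathbb R$, and $n\ge2$. A prime denotes transposition, and matrix norms are spectral norms.

*Assumption 1:* There are numbers $\mu_i<L_i$ with $\sum_i\mu_i>0$ such that $f_i-\frac{\mu_i}2\|\cdot\|^2$ and $\frac{L_i}2\|\cdot\|^2-f_i$ are convex.

Some $\mu_i$ may be negative. We write

$$\sigma_i=\frac{L_i+\mu_i}2,\quad r_i=\frac{L_i-\mu_i}2,\quad \rho_i=\sqrt{r_i},\quad \sigma=\sum_i\sigma_i,\quad r=\sum_ir_i<\sigma .$$

Each $f_i$ is differentiable, and $g_i(y)=\sigma_iy-\nabla f_i(y)$ is $r_i$-Lipschitz. This is a restatement of the cocoercivity of $\nabla f_i-\mu_iI$ [8]. The unique minimizer $x^*$ is characterized by

$$\sigma x^*=\sum_i g_i(x^*). \tag{3}$$

*Assumption 2:* What worker $j$ computes in round $k$ is available to worker $i$ from round $k+d_{ij}$ on, where $d$ is an integer-valued metric. We put $\Delta=\max d_{ij}$.

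In the star of [16], $d_{ij}=1$ for $i\neq j$. In a connected graph, $d_{ij}$ is the number of hops.

A *local step* of worker $i$ takes $z\in\mathbb R^m$ and $s\in(-1,1)$. It returns $y$ and $\nabla f_i(y)$, where $y$ is the unique solution of

$$y=z+\frac{s}{r_i}\,g_i(y). \tag{4}$$

For $s=0$ this is a gradient evaluation. For $s>0$ it is a proximal step on the first convex function in Assumption 1, and for $s<0$ on the second. Up to a scaling of $z$, it includes $\operatorname{prox}_{cf_i}$ for every $c>0$ with $1/c+\mu_i>0$.

A *span method*, as in [1], [12], keeps a linear space $\mathcal M_i^k$ at each worker, with $\mathcal M_i^k=\{0\}$ for $k<0$. In round $k\geq0$, worker $i$ starts from the span of $\mathcal M_i^{k-1}$ and the $\mathcal M_j^{k-d_{ij}}$, $j\ne i$. It makes any finite number of local steps, each with $z$ in its current space, and adds the results to that space. It then outputs some $y_i^k\in\mathcal M_i^k$. All coefficients may be chosen arbitrarily. Define

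$$\mathcal E_k=\inf_{\text{span methods}}\ \sup\ \max_i\|y_i^k-x^*\|,$$

where the supremum is over all $m$ and all functions satisfying Assumption 1 with $\|x^*\|^2+\sum_i\|\nabla f_i(x^*)\|^2\le1$.

We first give the method for the star. Number the workers so that $r_1$ is largest, let $\xi=\max\{2r_1-r,0\}$, and define $0\le\eta<\gamma$ by

$$\tanh\gamma=\sqrt{\frac{\sigma^2-r^2}{\sigma^2-\xi^2}},\qquad \tanh\eta=\frac\xi r\tanh\gamma. \tag{5}$$

---

**Algorithm 1** Star network

*Initialization:* Set $\theta_1=\gamma-\eta$ and $\theta_i=\gamma+\eta$ for $i\ge2$. Set $z_i^0=0$ and

$$c_i=\frac1{r_i\sinh\theta_i},\qquad \tilde f_i=f_i+\tfrac12(r_i\cosh\theta_i-\sigma_i)\|\cdot\|^2 .$$

*Iteration:* for $k=0,1,\dots$

- Each worker computes $y_i^k=\operatorname{prox}_{c_i\tilde f_i}(z_i^k)$ and reports $u_i^k=2y_i^k-z_i^k$.
- The aggregator forms $x^k=\big(\sum_i u_i^k/c_i\big)/\big(\sum_i1/c_i\big)$ and returns $z_i^{k+1}=2x^k-u_i^k$.

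---

For a general network, the averaging step is replaced by a convolution. A *filter* is a power series $S(\lambda)=\sum_{t\ge0}S_t\lambda^t$ with real $n\times n$ coefficients such that

$$(S_t)_{ij}=0\ \text{ for } t<d_{ij},\qquad \|S\|_\infty=\sup_{|\lambda|<1}\|S(\lambda)\|<\infty .$$

With $\rho=(\rho_1,\dots,\rho_n)'$ and $q\in(0,1)$, let

$$\nu(q)=\min\{\|S\|_\infty:\ S\text{ is a filter and } S(q)=\rho\rho'\}. \tag{6}$$

---

**Algorithm 2** General network

*Initialization:* Choose $q$ with $\nu(q)\le\sigma$, and a filter with $\|S\|_\infty\le1$ and $S(q)=\rho\rho'/\sigma$.

*Iteration:* for $k=0,1,\dots$, worker $i$ forms

$$z_i^k=\sum_{t=1}^k\sum_{j=1}^n\frac{q^t(S_t)_{ij}}{\rho_i\rho_j}\,g_j(y_j^{k-t}).$$

It obtains $y_i^k$ from (4) with $z=z_i^k$ and $s=(S_0)_{ii}$, and sends $g_i(y_i^k)$ through the network.

---

The zero pattern of a filter ensures that every vector used has arrived. The matrix $S_0$ is diagonal. If $|(S_0)_{ii}|=1$, the maximum principle would make $S_{ii}$ constant, contrary to $S_{ii}(q)=r_i/\sigma\in(0,1)$. Hence $\|S_0\|<1$, and Algorithm 2 is a span method.

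## III. Convergence analysis

We reduce (6) to a finite problem and take its dual. The primal solution gives the upper bound, and the dual solution gives the lower bound.

### A. Filters

Let $e_0,\dots,e_\Delta$ be the coefficient sequences of

$$1,\ \lambda,\ \dots,\ \lambda^{\Delta-1},\ \frac{\sqrt{1-q^2}\,\lambda^\Delta}{1-q\lambda}.$$

They are orthonormal in $\ell^2(\mathbb Z)$, and we identify their span with $\mathbb R^{\Delta+1}$. Let $U_0$ be the forward shift on $\ell^2(\mathbb Z)$ and $J$ its compression to this span:

$$Je_t=e_{t+1}\ \ (t<\Delta-1),\qquad Je_{\Delta-1}=\sqrt{1-q^2}\,e_\Delta,\qquad Je_\Delta=qe_\Delta .$$

Then $J^{\Delta+1}=qJ^\Delta$. The span is invariant under the one-sided backward shift, so $u'J^tv=\langle u,U_0^tv\rangle$ for $u,v$ in the span and $t\ge0$.

We use the matrix form of Sarason's theorem [11], a case of the commutant lifting theorem [4]:

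> Let $P(\lambda)=\sum_tP_t\lambda^t$ be a matrix polynomial. Among bounded analytic matrix functions $S$ on the unit disc with $S(q)=P(q)$ and $S_t=P_t$ for $t<\Delta$, the least value of $\|S\|_\infty$ is attained and equals $\|\sum_tP_t\otimes J^t\|$.

**Lemma 3.1:** The minimum in (6) is attained, and it is the value of the semidefinite program

$$\nu(q)=\min\Big\{\Big\|\sum_{t=0}^\Delta P_t\otimes J^t\Big\|:\ (P_t)_{ij}=0\text{ for }t<d_{ij},\ \ \sum_{t=0}^\Delta q^tP_t=\rho\rho'\Big\}. \tag{7}$$

Moreover, the equation $\nu(q)=\sigma$ has a root in $(0,1)$.

*Proof:* The zero pattern concerns only coefficients of order less than $\Delta$. Each filter shares these coefficients, and its value at $q$, with exactly one polynomial of degree at most $\Delta$. Taking real parts of coefficients does not increase $\|S\|_\infty$. The quoted theorem therefore gives (7) and attainment.

If $S$ is feasible for $q$, then $S+(\lambda/\tilde q)^\Delta(S(q)-S(\tilde q))$ is feasible for $\tilde q$. Since $\|S_t\|\le\|S\|_\infty$,

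$$\nu(\tilde q)\le\nu(q)\Big(1+\tilde q^{-\Delta}\sum_t|q^t-\tilde q^t|\Big).$$

The same holds with $q$ and $\tilde q$ exchanged, so $\nu$ is continuous. The filter $(\lambda/q)^\Delta\rho\rho'$ gives $\nu(q)\le rq^{-\Delta}$, which is less than $\sigma$ near $q=1$. The Schwarz lemma applied to $S_{12}$ gives $\nu(q)\ge\rho_1\rho_2/q$, which exceeds $\sigma$ near $q=0$. ■

**Lemma 3.2:** For each $q\in(0,1)$ there are a real Hilbert space, a unitary operator $U$ on it, vectors $a_i,b_i$ that are not all zero, and numbers $C_{ij}$ such that, for all $i,j$,

$$\langle a_i,U^tb_j\rangle=q^tC_{ij}\quad\text{for all }t\ge d_{ij}, \tag{8}$$

$$\|a_i\|=\|b_i\|,\qquad\sum_j\rho_i\rho_jC_{ij}=\nu(q)\|a_i\|^2. \tag{9}$$

*Proof:* Let $X=\sum_tP_t\otimes J^t$ be optimal in (7), and write $\nu=\|X\|>0$. Some subgradient of the spectral norm at $X$ is orthogonal to all feasible directions. It has the form $\sum_lu^l(v^l)'$, a nonzero finite sum with $Xv^l=\nu u^l$ and $X'u^l=\nu v^l$. Denote the blocks of these vectors by $u_i^l,v_i^l\in\mathbb R^{\Delta+1}$.

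For $d_{ij}\le t<\Delta$, adding $J^{t+1}-qJ^t$ to block $(i,j)$ is a feasible direction. For $t\ge\Delta$ this matrix is zero. Hence there are numbers $B_{ij}$ with

$$\sum_l(u_i^l)'J^tv_j^l=q^tB_{ij}\qquad(t\ge d_{ij}).$$

Multiply by $(P_t)_{ij}$ and sum over $t$. Summing then over the column index, or over the row index, gives

$$\sum_j\rho_i\rho_jB_{ij}=\nu\sum_l\|u_i^l\|^2,\qquad\sum_j\rho_i\rho_jB_{ji}=\nu\sum_l\|v_i^l\|^2 .$$

Now take

$$U=\bigoplus_l(U_0\oplus U_0^{-1}),\quad a_i=(u_i^l,v_i^l)_l,\quad b_i=(v_i^l,u_i^l)_l,\quad C_{ij}=B_{ij}+B_{ji}.$$

Eq. (8) holds because $d_{ij}=d_{ji}$. The two norms in (9) agree by construction, and adding the two identities above gives the rest of (9). ■

### B. Convergence

**Theorem 3.3:** Under Assumptions 1 and 2, Algorithm 2 satisfies, for all $k\ge0$,

$$\sum_ir_i\|y_i^k-x^*\|^2\le\frac{q^{2k+2}}{(1-q^2)(1-\|S_0\|)^2}\sum_i\frac{\|g_i(x^*)\|^2}{r_i}.$$

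*Proof:* For $k\ge0$ define stacked vectors $\alpha^k,\beta^k$ by

$$\alpha_i^k=q^{-k}\rho_i(y_i^k-x^*),\qquad\beta_i^k=q^{-k}\big(g_i(y_i^k)-g_i(x^*)\big)/\rho_i .$$

For $k<0$ use the same formulas, with $y_i^k$ and $g_i(y_i^k)$ both replaced by zero. The iteration, Eq. (3) and $S(q)=\rho\rho'/\sigma$ give

$$\alpha^k=\sum_{t\ge0}S_t\beta^{k-t}\qquad(k\in\mathbb Z),$$

where $S_t$ acts on the worker index. The Lipschitz bound on $g_i$ gives $\|\beta^k\|\le\|\alpha^k\|$ for $k\ge0$.

Since $\|S\|_\infty\le1$, convolution with $(S_t)$ does not increase the $\ell^2$ norm. Fix $k\ge0$, and apply it to the square-summable sequence that equals $\beta^j$ for $j<k$ and vanishes afterwards. The output is $\alpha^j$ at times $j<k$ and $\alpha^k-S_0\beta^k$ at time $k$. Thus

$$\|\alpha^k-S_0\beta^k\|^2\le\sum_{j<k}\big(\|\beta^j\|^2-\|\alpha^j\|^2\big)\le\sum_{j<0}\|\beta^j\|^2=\frac{q^2}{1-q^2}\sum_i\frac{\|g_i(x^*)\|^2}{r_i}.$$

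The left side is at least $(1-\|S_0\|)^2\|\alpha^k\|^2$. ■

### C. Lower bound

Fix $q$ with $\nu(q)\ge\sigma$, and take the objects of Lemma 3.2. The following spaces will contain everything a worker can compute. For $k\in\mathbb Z$, let

$$E_i^k=\overline{\operatorname{span}}\{U^tb_j:\ 1\le j\le n,\ t\ge d_{ij}-k\}.$$

By the definition and the triangle inequality,

$$E_i^{k-1}=UE_i^k\subseteq E_i^k,\qquad E_j^{k-d_{ij}}\subseteq E_i^k. \tag{10}$$

Let $\Pi_i^k$ be the projection onto the orthogonal complement of $E_i^{k-1}$ in $E_i^k$. For fixed $i$ these projections are mutually orthogonal, and $\Pi_i^k=U^{-k}\Pi_i^0U^k$. Define

$$\beta_j=\sum_{t\ge0}q^tU^{-t}b_j,\qquad x^*=\frac1\sigma\sum_j\rho_j\beta_j,\qquad\alpha_i=\rho_ix^* .$$

**Lemma 3.4:** For all $i$ and all $k\ge\Delta$,

$$\|\Pi_i^k\beta_i\|\le\frac{q^k\|a_i\|}{\sqrt{1-q^2}}\le\|\Pi_i^k\alpha_i\| .$$

*Proof:* If $t>d_{ij}$, then $U^tb_j\in E_i^{-1}$, so $\Pi_i^0U^tb_j=0$. For $k\ge\Delta$ it follows that

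$$\Pi_i^k\beta_j=q^kU^{-k}\pi_{ij},\qquad\text{where }\ \pi_{ij}=\sum_{t\le d_{ij}}q^{-t}\Pi_i^0U^tb_j .$$

The Cauchy–Schwarz and Bessel inequalities give

$$\|\pi_{ii}\|\le\sum_{t\le0}q^{-t}\|\Pi_i^tb_i\|\le\frac{\|b_i\|}{\sqrt{1-q^2}}.$$

As $\|b_i\|=\|a_i\|$, this is the first inequality.

For the second, we may assume $a_i\ne0$. Let $\bar a$ be the projection of $a_i$ onto $E_i^0$. By (8), the identity $\langle\bar a,Uh\rangle=q\langle\bar a,h\rangle$ holds for the generators $h$ of $E_i^0$, and hence on all of $E_i^0$. Therefore $v=\bar a-qU\bar a$ lies in $E_i^0$ and is orthogonal to $UE_i^0=E_i^{-1}$. So

$$\Pi_i^0v=v,\qquad \|v\|^2=(1-q^2)\|\bar a\|^2\le(1-q^2)\|a_i\|^2.$$

The following sum telescopes:

$$\langle v,\pi_{ij}\rangle=\sum_{t\le d_{ij}}\Big(q^{-t}\langle\bar a,U^tb_j\rangle-q^{-(t-1)}\langle\bar a,U^{t-1}b_j\rangle\Big)=C_{ij}.$$

Let $\zeta=\sigma^{-1}\sum_j\rho_i\rho_j\pi_{ij}$. By (9) and $\nu(q)\ge\sigma$, we have $\langle v,\zeta\rangle\ge\|a_i\|^2$. Hence $\|\zeta\|\ge\|a_i\|/\sqrt{1-q^2}$. Finally, $\Pi_i^k\alpha_i=q^kU^{-k}\zeta$. ■

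**Theorem 3.5:** If $\nu(q)\ge\sigma$, there is $C>0$ such that $\mathcal E_K\ge Cq^K$ for all $K\ge0$. For each $K$, one quadratic instance gives this bound for all span methods.

*Proof:* Fix $K$. For worker $i$, consider the mutually orthogonal projections

$$\Pi_i^{\Delta+1},\ \dots,\ \Pi_i^{\Delta+K},\ \sum_{k>\Delta+K}\Pi_i^k .$$

By Lemma 3.4, each projection $\Pi$ in this list satisfies $\|\Pi\beta_i\|\le\|\Pi\alpha_i\|$. So there is a symmetric map of norm at most one on $\operatorname{span}\{\Pi\alpha_i,\Pi\beta_i\}$ that sends $\Pi\alpha_i$ to $\Pi\beta_i$. Indeed, take zero if $\Pi\beta_i=0$, and otherwise a multiple of a symmetric orthogonal map exchanging the two directions.

Extend these maps by zero and let $Q_i$ be their sum. Then $Q_i$ is symmetric, has finite rank and norm at most one, and leaves $E_i^k$ invariant for $\Delta\le k\le\Delta+K$. Since $\beta_i$ lies in the closure of $\bigcup_kE_i^k$, the vector $h_i=\beta_i-Q_i\alpha_i$ lies in $E_i^\Delta$.

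On the finite-dimensional space spanned by $x^*$, the $h_i$ and the ranges of the $Q_i$, define

$$f_i(x)=\frac{\sigma_i}2\|x\|^2-\frac{r_i}2\langle x,Q_ix\rangle-\rho_i\langle h_i,x\rangle .$$

The Hessian of $f_i$ has spectrum in $[\mu_i,L_i]$. Also $g_i(x)=r_iQ_ix+\rho_ih_i$, so $g_i(x^*)=\rho_i\beta_i$. By (3), $x^*$ is the minimizer.

A local step returns $y=(I-sQ_i)^{-1}(z+sh_i/\rho_i)$. If $z\in E_i^k$ with $\Delta\le k\le\Delta+K$, then $y$ and $\nabla f_i(y)$ also lie in $E_i^k$. By (10) and induction, $\mathcal M_i^k\subseteq E_i^{k+\Delta}$ for all $k\le K$.

Choose $l$ with $a_l\ne0$. Every output $y_i^K$ lies in $E_l^{K+2\Delta}$, so Lemma 3.4 gives

$$\|y_i^K-x^*\|\ge\|\Pi_l^{K+2\Delta+1}x^*\|\ge q^{K+2\Delta+1}\|a_l\|/\rho_l .$$

Neither $x^*$ nor $\nabla f_i(x^*)=\sigma_ix^*-\rho_i\beta_i$ depends on $K$. Multiplying all the $h_i$ by one constant, independent of $K$, gives the normalization in the definition of $\mathcal E_K$. ■

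### D. Rate of convergence

We can now state the main result.

**Theorem 3.6:** Under Assumptions 1 and 2, the equation $\nu(q)=\sigma$ has a unique root $q_*\in(0,1)$. There are $C_1,C_2>0$, depending only on $d$ and the $\mu_i,L_i$, such that

$$C_1q_*^k\le\mathcal E_k\le C_2q_*^k\qquad\text{for all }k\ge0 .$$

Algorithm 2 with $q=q_*$ attains the upper bound.

*Proof:* Lemma 3.1 provides a root, and Theorems 3.3 and 3.5 give both bounds at any root. Every root therefore equals $\lim_k\mathcal E_k^{1/k}$. ■

We next evaluate $\nu$ on trees. A tree may have arbitrary positive edge lengths and vertices without a worker.

**Theorem 3.7:** Suppose that the workers lie on a finite tree whose path metric gives $d$. For every $\gamma>0$,

$$\nu(e^{-\gamma})=\min_o\sum_ir_i\cosh\big(2\gamma\,d(o,i)\big), \tag{11}$$

where $o$ ranges over all points of the tree. Consequently $-\ln q_*$ is the solution of (1).

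*Proof:* Put $q=e^{-\gamma}$.

*Upper bound.* Let $\ell_i$ be positive rationals with $\ell_i+\ell_j\ge d_{ij}$, and let $M$ be a common denominator. Put $\theta_i=2\gamma\ell_i$ and $\Phi=\sum_ir_i\cosh\theta_i$. We show that $\nu(q)\le\Phi$. Letting $\ell_i$ decrease to $d(o,i)$ then gives one inequality in (11).

Let $h=\sum_ir_i\sinh\theta_i$, and let $w$ be the unit vector with $w_i=(r_i\sinh\theta_i/h)^{1/2}$. Define

$$H=2ww'-I,\qquad D=\operatorname{diag}(e^{-\theta_i}),\qquad G=(I-D^2)^{1/2}.$$

For $|\omega|<1$, put $\Lambda=\operatorname{diag}(\omega^{M\ell_i})$, $Z=\Lambda H\Lambda$ and

$$F(\omega)=G^{-1}(D+Z)(I+DZ)^{-1}G=D+G\Lambda H(I+\Lambda D\Lambda H)^{-1}\Lambda G .$$

If $u=G^{-1}(I+DZ)v$, a coordinatewise expansion gives

$$\|u\|^2-\|Fu\|^2=\|v\|^2-\|Zv\|^2\ge0.$$

Hence $\|F\|_\infty\le1$. By the second expression for $F$, its Taylor coefficients satisfy $(F_t)_{ij}=0$ for $t<Md_{ij}$.

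At $\omega=q^{1/M}$ we have $\Lambda^2=D$, and $\sqrt2\,G^{-1}\Lambda w=\rho/\sqrt h$. It follows that

$$D+Z=G\rho\rho'G/h,\qquad I+DZ=G(I+D\rho\rho'/h)G.$$

Therefore

$$F(q^{1/M})=\frac{\rho\rho'}{h+\rho'D\rho}=\frac{\rho\rho'}\Phi .$$

It remains to pass from steps of length $1/M$ to whole rounds. Let $(\phi_0,\dots,\phi_{M-1})$ be the unit vector with $\phi_t$ proportional to $q^{-t/M}$. With $F_t=0$ for $t<0$, set

$$S_k=\sum_{t,u=0}^{M-1}\phi_t\phi_uF_{Mk+t-u}.$$

Then $(S_k)_{ij}=0$ for all integers $k<d_{ij}$. Convolution with $(S_k)$ is the compression of convolution with $(F_t)$ by the isometry $(Vx)_{Mk+t}=\phi_tx_k$, so $\|S\|_\infty\le1$. Since $q^k\phi_t\phi_u=\phi_t^2q^{(Mk+t-u)/M}$, we have $S(q)=F(q^{1/M})$. Thus $\Phi S$ is feasible in (6).

*Lower bound.* Let $o$ attain the minimum in (11), let $\Phi$ now denote that minimum, and put $\ell_i=d(o,i)$. For each branch $b$ of the tree at $o$, let $W_b=\sum_{i\in b}r_i\sinh(2\gamma\ell_i)$.

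Moving $o$ into $b$ cannot decrease the objective, so $W_b\le\sum_{b'\ne b}W_{b'}$. The $W_b$ are therefore the side lengths of a possibly degenerate plane polygon. That is, there are angles $\psi_b$ with

$$\sum_bW_bR_b=0,\qquad R_b=\begin{pmatrix}\cos\psi_b&\sin\psi_b\\ \sin\psi_b&-\cos\psi_b\end{pmatrix}.$$

Let $T_i=\ell_iR_b$ for $i$ in branch $b$, and $T_i=0$ for a worker at $o$. Then, for $\operatorname{Re}s\geq0$,

$$\sum_ir_ie^{\pm2\gamma T_i}=\Phi I,\qquad\|e^{sT_i}e^{-sT_j}\|\le e^{d_{ij}\operatorname{Re}s}. \tag{12}$$

The identity follows from $R_b^2=I$. The inequality uses $|\ell_i-\ell_j|\le d_{ij}$ within a branch, and $\ell_i+\ell_j=d_{ij}$ otherwise.

Given a feasible filter $S$, let $Y(s)$ be the block matrix with blocks $S_{ij}(e^{-s})e^{sT_i}e^{-sT_j}$. The Schwarz lemma gives $|S_{ij}(\lambda)|\le|\lambda|^{d_{ij}}\|S\|_\infty$, so $Y$ is bounded on $\operatorname{Re}s>0$. Also,

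$$\|Y(s)\|\le e^{2\max_i\|T_i\|\operatorname{Re}s}\|S\|_\infty.$$

The maximum principle for bounded analytic functions on a half-plane yields $\|Y(\gamma)\|\le\|S\|_\infty$.

Now $Y(\gamma)=V_+V_-'$, where $V_\pm$ stacks the matrices $\rho_ie^{\pm\gamma T_i}$. By (12), $V_\pm'V_\pm=\Phi I$, so $\|Y(\gamma)\|=\Phi$. This proves (11). Eq. (1) follows from $\cosh2t=1+2\sinh^2t$. ■

For common constants, (1) and the bound $\sinh t\le1.2t$ on $[0,1]$ show that, for any $o$,

$$\frac1{-\ln q_*}\le\max\Big\{\max_id(o,i),\ 1.2\sqrt\kappa\,\Big(\frac1n\sum_id(o,i)^2\Big)^{1/2}\Big\}.$$

For example, attach $p^3$ leaves and a path of length $p$ to one vertex, with a worker at every vertex. Then $O(p+\sqrt\kappa)$ rounds per digit suffice. The bound $\sqrt\kappa\min\{\Delta,\sqrt\chi\}$ is of order $p\sqrt\kappa$ for every weighted Laplacian, as a test vector that grows linearly along the path shows. This comparison counts rounds, and Algorithm 2 may send up to $n$ vectors over a link in one round.

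**Corollary 3.8:** On the grid $\{1,\dots,p\}^N$, $p\ge2$, with common constants $\mu,L$, the exponent $-\ln q_*$ solves (2).

*Proof:* Since $\nu$ is homogeneous in $(r_i)$, we may compute it with $r_i=1$. For a path, the minimum in (11) is at the midpoint and equals $\Phi=\sinh(p\gamma)/\sinh\gamma$.

Distances in the grid add over coordinates. The $N$th Kronecker power of an optimal path filter is therefore a grid filter, which gives $\nu\le\Phi^N$. The Kronecker sums of the path matrices $T_i$ satisfy (12) on the grid with $\Phi^N$ in place of $\Phi$. The argument following (12) gives $\nu\ge\Phi^N$. Restoring the scale, the equation $\nu=\sigma$ reads $r_1\Phi^N=p^N\sigma_1$. ■

We finally return to the star, where one vector per link in each direction is enough.

**Theorem 3.9:** On the star, $q_*=e^{-\gamma}$ with $\gamma$ given by (5). For Algorithm 1, let

$$z_i^*=x^*+c_i\nabla\tilde f_i(x^*),\qquad \mathcal V^k=\sum_i\frac{e^{-\theta_i}}{c_i}\|z_i^k-z_i^*\|^2 .$$

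Then, from any starting point, $\mathcal V^{k+1}\le q_*^2\,\mathcal V^k$ and $\|y_i^k-x^*\|\le\|z_i^k-z_i^*\|$.

*Proof:* The star is a tree with edges of length $1/2$. At distance $t/(2\gamma)$ from the center towards worker $j$, where $0\le t\le\gamma$, the objective in (11) equals

$$r\cosh\gamma\cosh t-(2r_j-r)\sinh\gamma\sinh t .$$

It is smallest for $j=1$ and $\tanh t=(\xi/r)\tanh\gamma$, with value $(r^2\cosh^2\gamma-\xi^2\sinh^2\gamma)^{1/2}$. Setting this equal to $\sigma$ gives (5). It also gives $\sum_ir_i\cosh\theta_i=\sigma$. Hence $\sum\tilde f_i=\sum f_i$, and $z^*$ is a fixed point with $u_i^*=2x^*-z_i^*$.

Write $y=y_i^k-x^*$ and $g=(g_i(y_i^k)-g_i(x^*))/r_i$, so that $\|g\|\le\|y\|$. The optimality condition of the proximal step gives

$$(z_i^k-z_i^*)\sinh\theta_i=e^{\theta_i}y-g,\qquad(u_i^k-u_i^*)\sinh\theta_i=g-e^{-\theta_i}y .$$

Since

$$\|y-e^{-\theta_i}g\|^2-\|g-e^{-\theta_i}y\|^2=(1-e^{-2\theta_i})(\|y\|^2-\|g\|^2)\ge0,$$

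we obtain $\|u_i^k-u_i^*\|\le e^{-\theta_i}\|z_i^k-z_i^*\|$.

After block $i$ is divided by $\sqrt{c_i}$, the aggregator applies $H=2ww'-I$, where $w$ is the unit vector proportional to $(c_i^{-1/2})_i$. With $D=\operatorname{diag}(e^{-\theta_i})$, this gives

$$\mathcal V^{k+1}\le\|D^{1/2}HD^{1/2}\|^2\,\mathcal V^k.$$

If $\xi=0$, then $D=e^{-\gamma}I$ and the norm is $e^{-\gamma}$.

If $\xi>0$, then (5) gives $1/c_1=\sum_{i\ge2}1/c_i$. So $H$ exchanges $(1,0,\dots,0)'$ with the unit vector along $(0,w_2,\dots,w_n)'$, and equals $-I$ on their orthogonal complement. The norm is then $\max\{e^{-(\theta_1+\theta_2)/2},e^{-\theta_2}\}=e^{-\gamma}$.

The last claim holds because $\tilde f_i$ is convex, so its proximal map is nonexpansive. ■

When no worker dominates, that is, when $\xi=0$, the optimal factor is $(\sqrt{\bar\kappa}-1)/(\sqrt{\bar\kappa}+1)$ with $\bar\kappa=\sum L_i/\sum\mu_i$. When one dominates, it is strictly smaller.

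The proof also allows one nonsmooth worker. Suppose $f_1-\frac{\mu_1}2\|\cdot\|^2$ is merely convex, and take it as $\tilde f_1$. Define $\gamma$ by

$$\sinh^2\gamma=\frac{\sum_i\mu_i}{\sum_{i\ge2}(L_i-\mu_i)},$$

and use $\theta_1=0$, $\theta_i=2\gamma$ for $i\ge2$, and $1/c_1=\sum_{i\ge2}1/c_i$. The quadratic shifts again sum to zero, and the reflected proximal map of $\tilde f_1$ is nonexpansive. Thus $\mathcal V^{k+1}\le e^{-2\gamma}\mathcal V^k$, with the subgradient $-\sum_{i\ge2}\nabla\tilde f_i(x^*)$ used in $z_1^*$.

No smaller factor is possible, because this $\gamma$ is the limit of (5) as $L_1\to\infty$. With two nonsmooth workers no uniform linear rate exists, because $q_*\to1$ as $L_1=L_2\to\infty$.

## IV. Conclusions

The linear rate of [16] can be replaced by the exact optimal one, for individual curvature bounds and on every undirected network. One proximal step per round attains it, and additional local computation cannot improve it. Our methods use the constants $\mu_i,L_i$ and the distances $d_{ij}$, and the lower bound is proved for span methods. We leave open the exact rate on general graphs when each link carries only one vector per round.
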